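# Exact Learning of Bounded-Degree DAGs Using Path Queries: Almost-Trees Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path query asks whether one vertex of a hidden directed acyclic graph (DAG) can reach another. Among rooted DAGs of bounded degree, trees can be learned with $O(n\log n)$ path queries, while a caterpillar with one extra edge between two leaves needs $\Omega(n^2)$. We prove that these crossed caterpillars are the only obstruction. For every class of reachability orders closed under deleting elements, the rooted bounded-degree DAGs in the class need $\Theta(n^2)$ queries if the class contains all crossed caterpillars. Otherwise they can be learned with $n^{1+o(1)}$ expected queries, in expected polynomial time and without error. The factor $n^{o(1)}$ cannot be replaced by a power of $\log n$ that is independent of the class and the degree.

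## 1 Introduction

In exact learning with path queries, we know the vertex set $V$ of a DAG $G=(V,E)$ and must recover $E$. The query $\mathsf{path}(u,v)$ tells us whether $u$ can reach $v$. The model describes the reconstruction of biological and digital phylogenies from ancestry tests [1, 2], and of causal networks from interventions [4]. Transitive edges have no effect on the answers, so $G$ is assumed to have none.

With $n=|V|$, querying all pairs always works, and the basic question is which classes of DAGs can be learned much faster. Even trees need $\Omega(n^2)$ queries if the degree is unrestricted [2], and so do bounded-degree DAGs with many roots [17]. The standard setting therefore has bounded degree and one root, or a few. In that setting the question has been studied one class at a time.

We answer it for all *hereditary* classes, meaning those defined by a property of the ancestry relation that is preserved when some objects go unobserved. Trees, multitrees, series-parallel orders, interval orders and orders of bounded width are examples. The bounds on the degree and on the number of roots are separate conditions on the hidden DAG, and they are not themselves hereditary.

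Our measure of efficiency is the query complexity $Q(n)$, the expected number of queries on a worst-case input with at most $n$ vertices. Our algorithm never errs. Our lower bounds hold even for algorithms that err with probability $1/3$.

**Related Work.** Wang and Honorio [17] learn bounded-degree rooted trees with $O(n\log^2 n)$ expected queries. Afshar, Goodrich, Matias and Osegueda [2] obtain the optimal $O(n\log n)$; see also [12]. Janardhanan and Reyzin [10] introduce *almost-trees*, which have one additional edge, and observe that a caterpillar with an edge between two leaves needs $\Omega(n^2)$ queries.

The starting point of this paper is the work of Afshar and Goodrich [1]. They show that almost-trees of height $h$ have complexity $\Theta(n\log n+nh)$, while multitrees with $a$ roots need only $O(an\log n)$ queries. Thus one extra edge can make learning quadratic, yet a multitree with two roots can have linearly many extra edges and remain easy. Our theorem explains this contrast.

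Up to a factor of two in the number of queries, the problem is the same as sorting a partial order, introduced by Faigle and Turán [9]. Daskalakis *et al.* [8] sort orders of width $w$ with $O(n(w+\log n))$ comparisons. This bound is quadratic for most of the classes considered here, since they contain DAGs of linear width.

Hereditary classes of orders have been studied from the point of view of enumeration [3]. Covers by rectangles of near-linear total size, which we also use, are known for graph classes of linear neighborhood complexity; see [15]. That condition already fails for multitrees with two roots.

**Our Contributions.** We prove the following dichotomy for every hereditary class and every fixed degree bound $d\ge3$ (Theorem 3). If the class contains all crossed caterpillars, then its rooted degree-$d$ DAGs have $Q(n)\in\Theta(n^2)$. If it omits even one, then
$$Q(n)\le n\cdot 2^{O(\log^{2/3}n\,\log\log n)}=n^{1+o(1)}.$$
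In particular, no exponent strictly between 1 and 2 occurs. With $a$ roots, the upper bound is multiplied by $a$. As special cases, bounded-degree rooted series-parallel orders and interval orders can be learned with almost linearly many queries. We know of no earlier subquadratic bound for either.

The quadratic lower bound is that of [10]. The new part is the upper bound, which has two steps. In Section 3, we prove a structure theorem: if a rooted bounded-degree DAG omits a fixed crossed caterpillar, then its reachability matrix can be covered by constant submatrices, with each row and column used only $n^{o(1)}$ times (Theorem 1). In Section 4, we turn this cover into a certificate for a hypothesis graph. Testing the certificate either reveals a missing edge or is likely to settle half of the remaining pairs (Theorem 2).

We also show that for every $c$, some class on the easy side needs $\Omega(n(\log n/\log\log n)^c)$ queries at some fixed degree (Theorem 4). We leave open whether every easy class has a polylogarithmic overhead. Our constants come from Ramsey's theorem and are large, and we do not optimize the number of rounds. For trees and multitrees, the bounds of [1, 2] remain sharper.

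## 2 Preliminaries

All DAGs are finite and have no transitive edges. We write $u\succeq v$, and say that $u$ *reaches* $v$, if there is a directed path, possibly of length zero, from $u$ to $v$. The pair $(u,v)$ is then *positive*, and otherwise it is *negative*.

The descendant set $D(u)$ and the ancestor set $A(u)$ both include $u$, and $D(Y)=\bigcup_{y\in Y}D(y)$. A vertex *avoids* a set if it reaches none of its members, and *splits* it if it reaches some but not all. An *antichain* is a set of pairwise incomparable vertices.

A DAG has *degree $d$* if in-degree plus out-degree is at most $d$ at every vertex. It is *rooted* if exactly one vertex has in-degree zero. Logarithms are binary.

**Definition 1 (hereditary class).** A DAG *contains* a partial order $P$ if the restriction of $\succeq$ to some set of vertices is isomorphic to $P$. Otherwise it is *$P$-free*. A class of finite partial orders is *hereditary* if it is closed under isomorphism and under restriction to subsets. We identify a DAG with its order $\succeq$.

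**Definition 2 (crossed caterpillar).** For $1\le p<q\le t$, the *crossed caterpillar* $C(t;p,q)$ consists of a path $s_1\to\dots\to s_t$, vertices $\ell_1,\dots,\ell_t$ with edges $s_i\to\ell_i$, and the cross edge $\ell_p\to\ell_q$. For $k\ge2$, let
$$X_k=C(3k+1;\,k+1,\,2k+2).$$

Crossed caterpillars are rooted and have degree 3. Deleting pairs $\{s_i,\ell_i\}$ shows that $X_k$ contains $C(t;p,q)$ whenever $k\ge t$. Hence a hereditary class that omits some crossed caterpillar consists of $X_k$-free orders, for some $k$.

**Definition 3 (staircase).** A sequence of vertices $(w_1,\dots,w_t)$ is a *staircase* with *spine* $s_1\succeq\dots\succeq s_t$ if
$$s_j\succeq w_i\iff j\le i.$$
It is *under* $y$ if $y\succeq s_1$. Nonempty sets $W_1,\dots,W_t$ form a staircase if a single spine works for all choices of $w_i\in W_i$. A *crossed staircase* is a staircase of length $3k+2$ in which $w_{k+1}\succ w_{2k+2}$ is the only comparability between different terms.

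We use two immediate facts throughout.

- **(S1)** A subsequence of a staircase is a staircase. No term reaches an earlier term, so the terms are distinct.
- **(S2)** If $(w_1,\dots,w_t,y)$ is a staircase and $(w'_1,\dots,w'_p)$ is a staircase under $y$, then $(w_1,\dots,w_t,w'_1,\dots,w'_p)$ is a staircase. Its spine is the first $t$ vertices of the first spine, followed by the second spine.

**Lemma 1.** *An $X_k$-free DAG has no crossed staircase.*

*Proof.* In a crossed staircase, every spine vertex reaches $w_{3k+2}$, so none of $w_1,\dots,w_{3k+1}$ reaches a spine vertex. These terms and $s_1,\dots,s_{3k+1}$ are therefore distinct and form a copy of $X_k$. ∎

**Definition 4 (load).** A *cover* of a 0/1 matrix is a family of rectangles (a set of rows times a set of columns) that together contain all entries, and on each of which the matrix is constant. Its *load* is the largest number of rectangles that use one row or one column. The load of the matrix is the least load of a cover. For vertex sets $U$ and $W$, we write $\lambda(U,W)$ for the load of $(\mathsf{path}(u,w))_{u\in U,\,w\in W}$.

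Deleting or duplicating rows and columns does not increase the load. If submatrices together contain all entries, the load is at most the sum of their loads. We also use the **product rule**, familiar from multilevel range searching: an entrywise Boolean function of several matrices has load at most the product of their loads. To see this, take all intersections of one rectangle from each cover.

## 3 Covering the Reachability Matrix

Throughout this section, $G$ is a rooted, degree-$d$, $X_k$-free DAG with $n$ vertices. All constants may depend on $k\ge2$ and $d\ge3$. We use *few* to mean $\log^{O(1)}n$, and we call a quantity *small* if it is $2^{O(\log^{2/3}n\log\log n)}$. A product of constantly many small quantities is small. Put
$$m=2d^k+2k+1,\qquad g_1=\lceil\log^{1/3}n\rceil,\qquad g_2=\lceil\log^{2/3}n\rceil .$$

Our goal is to show that $\lambda(V,V)$ is small. After developing some tools, we first cover the rows below a vertex for which the first $k$ terms of a crossed staircase are already in place. We then cover any set of such vertices, and finally reduce all rows to that case.

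**Staircases in Antichains.** Bounded degree forces large antichains to contain long staircases.

**Lemma 2.** *Let $Z\subseteq D(u)$ be an antichain and let $t\ge0$.*

*(a) There are sets $Y\subseteq D(u)$ and $Z_0\subseteq Z$, with $|Y|\le d^t$ and $|Z_0|\le2d^t$, such that $Z\setminus Z_0\subseteq D(Y)$ and every $y\in Y$ ends a staircase $(z_1,\dots,z_t,y)$ under $u$ with all $z_i\in Z_0$.*

*(b) If $|Z|>2d^t$, then $Z$ contains a staircase of length $t+1$ under $u$.*

*Proof.* We prove (a) by induction, with the bound $|Z_0|\le d+\dots+d^t$. For $t=0$, take $Y=\{u\}$ and $Z_0=\emptyset$. For $t\ge1$ and $|Z|\le1$, take $Y=\emptyset$ and $Z_0=Z$.

Otherwise, let $s\preceq u$ be a minimal vertex that reaches all of $Z$. Then $s\notin Z$, so the children of $s$ together reach all of $Z$. By minimality, each child $c$ fails to reach some $z_c\in Z$, so $(z_c,c)$ is a staircase with spine $(u,c)$. Apply the induction hypothesis to $Z\cap D(c)$, $c$ and $t-1$. Take the unions of the resulting sets over all children, and add the vertices $z_c$ to $Z_0$. The required staircases come from (S2).

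For (b), choose $z\in Z\setminus Z_0$ and $y\in Y$ with $y\succeq z$, and replace $y$ by $z$ in its staircase. ∎

**Lemma 3.** *There is no staircase $(u_1,\dots,u_m,s)$ together with vertices $x_1,\dots,x_m\in D(s)$ such that $u_i\succeq x_j$ exactly when $i=j$.*

*Proof.* Both the $u_i$ and the $x_i$ would form antichains of size $m$. By Lemma 2(b), the $2d^k+1$ vertices $x_{k+1},\dots,x_{m-k}$ contain a staircase $(x_{i_0},\dots,x_{i_k})$ under $s$. By (S1) and (S2),
$$(u_1,\dots,u_k,\;u_{i_0},\;u_{m-k+1},\dots,u_m,\;x_{i_0},\;x_{i_1},\dots,x_{i_k})$$
is a crossed staircase. ∎

**Definition 5 (cell).** For $\Sigma,W\subseteq V$, two vertices of $W$ lie in the same *$\Sigma$-cell* of $W$ if they have the same ancestors in $\Sigma$ and the same descendants in $\Sigma$.

**Lemma 4.** *There are at most $(|\Sigma|+1)^{O(1)}$ $\Sigma$-cells.*

*Proof.* Let $p=2d^m+1$. Suppose there are vertices $u_1,\dots,u_p$, and a vertex $x_{ij}$ for each unordered pair of indices, such that $u_l\succeq x_{ij}$ exactly when $l\in\{i,j\}$. The $u_i$ form an antichain. By Lemma 2(b), applied at the root, we may relabel so that $(u_1,\dots,u_{m+1})$ is a staircase. Then $s=u_{m+1}$ and $x_i=x_{i,m+1}$ contradict Lemma 3.

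Consequently, the family $\{A(v)\cap\Sigma\}_{v}$ shatters no set of size $p$, and the family $\{D(v)\cap\Sigma\}_v$ shatters no set of size $\binom p2$. The Sauer–Shelah lemma [13, 14] states that a family of subsets of $\Sigma$ that shatters no set of size $q$ has at most $\sum_{i<q}\binom{|\Sigma|}{i}$ members. Apply it to both families. ∎

**Separators and Groups.** The next lemma is the separator argument of [1, 10], applied to a subset of the vertices. It uses only the degree bound.

**Lemma 5.** *If $W\subseteq D(y)$ and $|W|\ge2$, then some $z\preceq y$ satisfies $|W|/(3d)\le|D(z)\cap W|\le|W|/2$.*

*Proof.* Take a minimal descendant of $y$ that reaches more than half of $W$. Each of its children reaches at most half, and together they reach at least $\lfloor|W|/2\rfloor\ge|W|/3$ vertices of $W$. ∎

For nonempty $W\subseteq D(y)$ and $g\in\{g_1,g_2\}$, build a binary tree starting from the node $(y,W)$. A node $(y',W')$ with depth less than $3dg$ and $|W'|\ge2$ is divided using the vertex $z$ of Lemma 5. Its left child is $(z,W'\cap D(z))$ and its right child is $(y',W'\setminus D(z))$.

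The sets at the leaves are the *groups* of a *$g$-partition of $W$ under $y$*. Its *separators* are $y$ and the chosen vertices $z$. There are $2^{O(g)}$ groups and separators, and each group has size at most $\max\{1,2^{-g}|W|\}$. If $\Sigma$ contains the separators, then every $\Sigma$-cell of $W$ lies in one group.

**Lemma 6.** *Any collection of more than $(3dg+1)^{t-1}$ groups contains $t$ groups that form a staircase under $y$ whose spine consists of separators. Thus, for constant $t$, a collection with no such staircase has few groups.*

*Proof.* Let $f(h,t)$ be the largest number of leaves that can be marked in a subtree of height at most $h$ without creating such a staircase under the vertex at its top node. Then $f(h,1)=0$ and $f(0,t)\le1$.

A marked group in the right subtree can be put in front of any staircase from the left subtree. So either the right subtree has no marked leaf, or the left subtree has no marked staircase of length $t-1$. Hence
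$$f(h,t)\le f(h-1,t)+f(h-1,t-1),$$
and induction gives $f(h,t)\le(h+1)^{t-1}$. ∎

**Towers.** Vertices in different groups may be comparable, which can prevent them from forming a crossed staircase. We now refine the groups into cells so as to control these comparabilities. The use of Ramsey's theorem on an array is in the spirit of indiscernibility arguments in model theory, such as those of [5].

**Definition 6 (tower).** Given a $g$-partition of $W$ and a set $\Sigma$, a *tower* is a sequence $z_1,\dots,z_N\in W$ whose groups form a staircase and in which $z_i$ splits the $\Sigma$-cell of $z_j$ whenever $i<j$.

**Lemma 7.** *There is a constant $N$ such that every $g$-partition has a set $\Sigma$ of size $2^{O(g)}$, containing its separators, with no tower of length $N$.*

*Proof.* Let $p=6k+2$, the number of vertices of $X_k$. Choose $N$ so that every 4-coloring of the pairs of an $N$-element set has a monochromatic subset of size $p$. Start with $\Sigma$ equal to the set of separators. While there is a tower of length $N$, add its vertices to $\Sigma$. There are $2^{O(g)}$ sequences of $N$ groups, so it suffices to show that each is used only a constant number of times.

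Suppose that one sequence is used many times, and write $z_{a,1},\dots,z_{a,N}$ for the $a$-th tower that uses it. Color each pair of towers by all the reachability relations between their terms. If the number of towers is a large enough constant, Ramsey's theorem gives $p$ towers with all pairs of the same color.

Next color each pair of positions $i<j$ by two bits: whether $z_{a,i}\succeq z_{b,j}$ for $a<b$, and whether this holds for $a>b$. Keep $p$ positions on which the bits have constant values $\alpha$ and $\beta$, and renumber towers and positions by $1,\dots,p$. For $i<j$ and $a\ne b$, we now have
$$z_{a,i}\succeq z_{b,j}\iff(a<b\text{ and }\alpha=1)\ \text{ or }\ (a>b\text{ and }\beta=1).$$
By (S1), $z_{b,j}$ never reaches $z_{a,i}$. Below, the cells of a tower are those at the time it was chosen, when all earlier towers were already in $\Sigma$.

*Case $\alpha=\beta=1$.* We have $z_{2,1}\succ z_{1,2}\succ z_{2,3}$. Since $z_{1,2}$ was already in $\Sigma$, it reaches the whole cell of $z_{2,3}$. So does $z_{2,1}$, which contradicts the fact that it splits this cell.

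*Case $\alpha=\beta=0$.* Let $w_{k+1}=z_{p,k+1}$, and let $w_{2k+2}$ be a vertex that it reaches in the cell of $z_{p,2k+2}$. For all other $i\le3k+2$, let $w_i=z_{i,i}$. These other vertices were already in $\Sigma$ and are incomparable with $z_{p,2k+2}$, so they are incomparable with $w_{2k+2}$. They are also incomparable with each other and with $w_{k+1}$. Thus $(w_1,\dots,w_{3k+2})$ is a crossed staircase.

*Case $\alpha\ne\beta$.* Call $\ell_{k+1}$ and $\ell_{2k+2}$ the *special* vertices of $X_k$, and the other $\ell_i$ *plain*. List the vertices of $X_k$ in two ways.

1. List $s_1,\dots,s_{3k+1}$, with each plain $\ell_i$ directly after $s_i$. End with $\ell_{k+1},\ell_{2k+2}$.
2. List $s_1,\dots,s_{3k+1}$, with each special $\ell_i$ directly after $s_i$. End with the plain vertices in decreasing order of index.

One vertex of $X_k$ reaches another exactly when it comes first in both lists. Map each vertex to $z_{a,i}$, where $i$ is its position in the first list and $a$ is its position in the second, counted from the end if $\beta=1$. The image is a copy of $X_k$.

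All three cases are impossible. ∎

**Deep Vertices.**

**Definition 7 (deep vertex).** A vertex $y$ is *deep for* $W$ if there is a staircase $(z_1,\dots,z_k,y)$ in which $z_1,\dots,z_k$ are pairwise incomparable and each avoids $W$.

A vertex that is deep for $W$ is deep for every subset of $W$.

**Lemma 8.** *Let $y$ be deep for $W$.*

*(a) Every $g_2$-partition of $W\cap D(y)$ under $y$ has a set $\Sigma_y$ of size $2^{O(g_2)}$, containing its separators, such that each $u\in D(y)$ splits $\Sigma_y$-cells in only few groups.*

*(b) The load $\lambda(D(y),W)$ is small.*

*Proof.* The columns outside $D(y)$ form a single zero rectangle, so assume $W\subseteq D(y)$.

(a) Take $\Sigma$ from Lemma 7, and form $\Sigma_y$ by adding one representative from each $\Sigma$-cell. Lemma 4 gives the size bound.

Suppose that $u\in D(y)$ splits $\Sigma_y$-cells in every group of a staircase under $y$, of sufficiently large constant length. In its $j$-th group, choose $v_j$ and $h_j$ in the same $\Sigma_y$-cell with $u\succeq v_j$ and $u\not\succeq h_j$. Let $B_j$ be the $\Sigma$-cell containing both.

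Color each pair $i<j$ by the first statement that holds: $h_i$ splits $B_j$; $v_i$ splits $B_j$; neither does. A monochromatic set of size $N$ in either of the first two colors gives a tower. So by Ramsey's theorem we may keep $2k+2$ groups on which only the third color occurs. Renumber them, and let $s_1,\dots,s_{2k+2}$ be their spine.

Let $i<j$. The vertex $v_i$ does not reach $h_j$, since $u$ does not, so $v_i$ avoids $B_j$. The vertices $h_i$ and $v_i$ have the same relation to the representative of $B_j$, so $h_i$ avoids $B_j$ too.

Also, $s_2$ does not reach $u$, because it does not reach $v_1$. Therefore
$$(u,\;h_2,\dots,h_{k+1},\;v_{k+2},\;h_{k+3},\dots,h_{2k+2})$$
is a staircase with spine $(y,s_2,\dots,s_{2k+2})$, whose only comparability is $u\succ v_{k+2}$. Prepend the vertices $z_1,\dots,z_k$ of Definition 7. They avoid $W$, and hence do not reach $u$ either. The result is a crossed staircase, a contradiction. Lemma 6 now gives (a).

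(b) For each $\Sigma_y$-cell $B$, use two rectangles with column set $B$: one for the rows that reach all of $B$, and one for the rows that avoid it. For each group, recurse on its columns and on the rows that split one of its cells.

The recursion has depth $O(\log^{1/3}n)$, and each subproblem creates $2^{O(g_2)}$ rectangles. From each subproblem, a column passes to one subproblem and a row to few. The total load is therefore small. ∎

A set of deep vertices need not have a deep common ancestor, so Lemma 8 does not apply to it directly. We first show that a limited number of its members reach all widely shared descendants.

**Lemma 9.** *Given a $g_1$-partition of a set $U$ under the root, there is a set $U^*\subseteq U$ of size $2^{O(g_1)}$ with the following property. If $m+1$ groups form a staircase and $x$ has an ancestor in each of them, then $x\in D(U^*)$.*

*Proof.* Fix a staircase of groups $(U_1,\dots,U_{m+1})$ with last spine vertex $s$. Let $X$ be the set of vertices $x$ that have an ancestor $u_i(x)$ in every $U_i$. Note that $X\subseteq D(s)$.

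We claim that for every nonempty $X'\subseteq X$, some vertex of $U$ reaches at least $|X'|/m^2$ members of $X'$. If not, choose $x_1,\dots,x_m$ independently and uniformly from $X'$. For $i\neq j$, the probability that $u_i(x_i)\succeq x_j$ is less than $1/m^2$. So for some choice none of these events occurs. Then the staircase $(u_1(x_1),\dots,u_m(x_m),s)$ contradicts Lemma 3.

By the claim, $O(\log n)$ greedily chosen vertices of $U$ reach all of $X$. Take the union of these choices over the $2^{O(g_1)}$ staircases of groups. ∎

**Lemma 10.** *If every vertex of $U$ is deep for $W$, then $\lambda(U,W)$ is small.*

*Proof.* We construct a cover recursively. If $|U|\le1$ or $|W|\le1$, two rectangles suffice. Otherwise, take a $g_1$-partition of $U$ under the root, with separator set $S$, and take $U^*$ from Lemma 9. For $u\in U\setminus D(U^*)$, let $x(u)$ be a minimal vertex of $D(u)\setminus D(U^*)$. All children of $x(u)$ lie in $D(U^*)$.

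*Containers.* For each $y\in U^*$ that does not avoid $W$, take a $g_2$-partition of $W\cap D(y)$ under $y$, and the set $\Sigma_y$ of Lemma 8(a). Take also one $g_2$-partition of $W$ under the root. Call the groups of all these $g_2$-partitions *containers*.

Let $\Sigma$ consist of all the sets $\Sigma_y$ and the separators of the last partition. For the rest of the proof, a *cell* is a $\Sigma$-cell of $W$, and a *group* is a group of $U$. There are $2^{O(g_2)}$ cells. Each container is a union of cells, and each vertex of $W$ lies in at most $|U^*|+1$ containers.

We assign few containers to each $u\in U\setminus D(U^*)$, as follows.

- For each child $c$ of $x(u)$, choose $y\in U^*$ with $y\succeq c$. Assign to $u$ the containers of the partition for $y$ in which $c$ splits a $\Sigma_y$-cell.
- If $x(u)\in W$, also assign to $u$ a container that includes $x(u)$.

A cell outside the assigned containers does not include $x(u)$ and is not split by any child of $x(u)$. Hence it is not split by $x(u)$.

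*Exceptional groups.* Call a group *exceptional for* a cell $B$ if it has a member $u\notin D(U^*)$ such that $x(u)$ avoids $B$ and no ancestor of $u$ in $S$ is deep for $B$. We claim that each cell has few exceptional groups.

By Lemma 6, it suffices to rule out a long staircase of exceptional groups with spine $s_1,s_2,\ldots\in S$. Let $u_i$ be the witness in the $i$-th group, and let $x_i=x(u_i)$. Color each pair $i<j$ by the truth values of
$$u_i\succeq x_j,\qquad u_j\succeq x_i,\qquad s_j\succeq x_i.$$
By Ramsey's theorem, we may keep and renumber $m+1$ groups on which all three values are constant.

If the first is true, then $x_{m+1}\in D(U^*)$ by Lemma 9. If the second is true, then $x_1\in D(U^*)$. Both are therefore false, so $u_i\succeq x_j$ exactly when $i=j$, and the $x_i$ form an antichain.

If the third value is true, the staircase $(u_1,\dots,u_m,s_{m+1})$ contradicts Lemma 3. If it is false, then $(x_1,\dots,x_k,s_{k+1})$ is a staircase. In that case $s_{k+1}$ is deep for $B$, contrary to the choice of $u_{k+1}$. This proves the claim.

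*The cover.* We cover the following parts of $U\times W$.

1. For each $y\in U^*$, the part $(U\cap D(y))\times W$, by Lemma 8(b).
2. For each cell $B$, the rows that reach all of $B$, times $B$, by one rectangle.
3. For each cell $B$ and each $s\in S$ that is deep for $B$, the part $(U\cap D(s))\times B$, by Lemma 8(b).
4. For each container, the rows to which it is assigned times the container, recursively.
5. For each group, the group times the union of the cells for which it is exceptional, recursively.

These parts include every pair $(u,w)$. Indeed, if the pair is not in part 1 or 4, then $x(u)$ does not split the cell $B$ of $w$. If $x(u)$ reaches all of $B$, the pair is in part 2. Otherwise $x(u)$ avoids $B$, and the pair is in part 3 or 5.

Parts 1–3 together have load at most some small $\Lambda\ge2$. In part 5, each row and column enters at most $K=\log^{O(1)}n$ subproblems. In part 4, each enters at most $K'=2^{O(g_1)}$ subproblems.

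Let $L(a,b)$ be the largest load produced when $|U|\le2^{ag_1}$ and $|W|\le2^{bg_2}$. Then $L(a,b)\le2$ if $ab=0$, and otherwise
$$L(a,b)\le\Lambda+K\,L(a-1,b)+K'\,L(a,b-1).$$
By induction, $L(a,b)\le\Lambda(3K)^a(3K')^b$. We need only $a=O(\log^{2/3}n)$ and $b=O(\log^{1/3}n)$, for which this bound is small. ∎

**Arbitrary Vertices.** We finish by showing that, outside few groups, each row agrees on each cell with a constant row or with the union of constantly many deep rows.

**Theorem 1.** *For fixed $k$ and $d$, the reachability matrix of an $n$-vertex rooted, degree-$d$, $X_k$-free DAG has a cover of load $2^{O(\log^{2/3}n\log\log n)}$. Given the DAG, such a cover can be computed in polynomial time.*

*Proof.* Let $W$ be a set of columns, initially $V$. Take a $g_2$-partition of $W$ under the root, and the set $\Sigma$ of Lemma 7. Call a $\Sigma$-cell $B$ *easy for* $u$ if $u$ reaches all of $B$, or if
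$$D(u)\cap B=D(Y)\cap B$$
for a possibly empty set $Y$ of at most $d^k$ vertices that are deep for $B$. Otherwise $B$ is *hard for* $u$, and in particular $u$ splits it.

We claim that the hard cells of any vertex $u$ lie in few groups. Let $\mathcal B$ be a nonempty family of hard cells, one from each group of a staircase. Let $Z$ be the antichain of maximal vertices of $D(u)\cap\bigcup\mathcal B$, and take $Y$ and $Z_0$ from Lemma 2(a) with $t=k$.

Suppose that every vertex of $Z_0$ avoids some cell $B\in\mathcal B$, the same for all of them. Then every vertex of $Y$ is deep for $B$, and
$$D(u)\cap B\subseteq D(Z\setminus Z_0)\subseteq D(Y)\subseteq D(u).$$
This makes $B$ easy, a contradiction.

Hence some $z\in Z_0$ has descendants in at least $|\mathcal B|/(2d^k)$ cells of $\mathcal B$. It splits each of them, since $z\preceq u$ and $u$ splits them. The vertex $z$ lies in one of these cells, and by (S1) the others come later in the staircase.

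Record $z$, replace $\mathcal B$ by those later cells, and repeat. If initially $|\mathcal B|\ge(4d^k)^N$, the process runs for $N$ steps, and the recorded vertices form a tower. This is impossible, so Lemma 6 proves the claim.

Now fix a cell $B$. The rows that reach all of $B$ need one rectangle. The other rows for which $B$ is easy form, on the columns $B$, the entrywise OR of $d^k$ matrices. Each row of those matrices is either zero or the row of a vertex that is deep for $B$. By Lemma 10 and the product rule, these rows have small load. There are $2^{O(g_2)}$ cells, so all easy entries can be covered with small load.

For each group, recurse on its columns and on the rows that have a hard cell in it. As in Lemma 8(b), the depth is $O(\log^{1/3}n)$, a column passes to one subproblem, and a row passes to few. The total load is small.

There are polynomially many nonempty subproblems, here and in Lemmas 8 and 10. Every choice in the construction is either greedy or a search over tuples of constantly many vertices or groups. The running time is therefore polynomial. ∎

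## 4 Learning DAGs That Omit a Crossed Caterpillar

Our algorithm maintains a subgraph $H$ of the hidden DAG $G$. Every positive pair of $H$ is positive in $G$, so the task is to confirm the negative pairs. We will apply Theorem 1 to the known graph $H$.

**Local Certificates.** The next lemma gives an almost linear set of queries such that each negative pair follows from constantly many of the answers.

**Lemma 11.** *Let $H$ be a rooted, degree-$d$, $X_k$-free DAG with $n$ vertices. In polynomial time one can compute a set $\Gamma$ of negative pairs of $H$, with $|\Gamma|/n$ small, and a set $\Gamma_f\subseteq\Gamma$ of size $O(1)$ for each negative pair $f$ of $H$, such that the following holds. If $G$ is an $X_k$-free DAG with spanning subgraph $H$, and all pairs of $\Gamma_f$ are negative in $G$, then $f$ is negative in $G$.*

*Proof.* Reachability refers to $H$ unless stated otherwise. We use a variant of the classical critical pairs of an order; compare [9]. Call a negative pair $(u,v)$ *critical* if every parent of $u$ reaches $v$ and $u$ reaches every child of $v$.

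Given a negative pair $(u_0,v_0)$, move its first vertex to a parent, or its second vertex to a child, for as long as the pair stays negative. This ends at a critical pair $(u,v)$ with $u\succeq u_0$ and $v_0\succeq v$. If $(u,v)$ is negative in $G$, then so is $(u_0,v_0)$. It therefore suffices to handle critical pairs.

Criticality of $(u,v)$ is a Boolean function of at most $2d+1$ values: $\mathsf{path}(u,v)$, the values $\mathsf{path}(i\text{-th parent of }u,\,v)$, and the values $\mathsf{path}(u,\,i\text{-th child of }v)$. A missing parent or child contributes the value 1. By Theorem 1 and the product rule, the critical pairs are covered with small load by rectangles that consist entirely of critical pairs.

Fix one such nonempty rectangle $U\times W$. Every proper ancestor of a vertex of $U$ reaches all of $W$, so $U$ is an antichain. Symmetrically, $W$ is an antichain. We will choose $O(1)$ *anchors* for this rectangle, using the following observation.

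*Observation.* Let $Z\subseteq D(s)$ be an antichain and let $t$ be a constant. After setting aside $O(1)$ vertices of $Z$, all remaining $z\in Z$ start staircases $(z,w_1,\dots,w_t)$ under $s$ with the same spine and the same $w_1,\dots,w_t\in Z$.

If $|Z|\le2d^t$, set aside all of $Z$. Otherwise, take a minimal $y\preceq s$ that reaches more than $2d^t$ vertices of $Z$, and set aside $Z\cap D(y)$. By minimality this set has at most $2d^{t+1}$ members. By Lemma 2(b), it contains a staircase of length $t$ under $y$. Every remaining $z$ can be prepended to that staircase, using the spine vertex $s$. This proves the observation.

Now make three choices.

1. Apply Lemma 2(a) to $U$ at the root, with $t=k$. Set aside $Z_0$, and fix a staircase $(z_1,\dots,z_k,y)$ for each $y\in Y$.
2. For each $y\in Y$, apply the observation to $U\cap D(y)$ under $y$, with $t=k+2$. If any vertex remains, let $w_1,\dots,w_{k+2}$ be the common terms, and let $s_y$ be the spine vertex at $w_{k+1}$. It reaches both $w_{k+1}$ and $w_{k+2}$, so it is a proper ancestor of $w_{k+1}$. Hence it reaches all of $W$.
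3. For each such $y$, apply the observation to $W$ under $s_y$, with $t=k$. If any vertex remains, let $w'_1,\dots,w'_k$ be the common terms.

The anchors are all vertices set aside, together with all the fixed terms and spine vertices above. For any non-anchors $u\in U$ and $v\in W$, some $y\in Y$ reaches $u$, and (S2) gives a staircase
$$(z_1,\dots,z_k,\;u,\;w_1,\dots,w_k,\;v,\;w'_1,\dots,w'_k).\tag{1}$$
Its spine and all its terms except $u$ and $v$ are anchors. Its terms are pairwise incomparable, by (S1) and because $U$ and $W$ are antichains with $U\times W$ negative.

Let $f=(u,v)\in U\times W$. Define $\Gamma_f$ to be the set of negative pairs in which one vertex is an anchor and the other is an anchor, $u$, or $v$. Suppose that all these pairs are negative in $G$.

If $u$ or $v$ is an anchor, then $f\in\Gamma_f$ and we are done. Otherwise $G$ and $H$ agree on every relation among the anchors, $u$ and $v$ that involves an anchor. So (1) is a staircase in $G$ too, and $u\succ v$ is the only comparability it could have. By Lemma 1, $f$ is negative in $G$.

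The union of the sets $\Gamma_f$ over one rectangle has size $O(|U|+|W|)$. Summing over the rectangles bounds $|\Gamma|$ by $O(n)$ times the load. ∎

**Learning a Cross Edge.** Suppose that $V_1=D(z)$ and $V_2=V\setminus V_1$, and that $G[V_1]$ and $G[V_2]$ are known. No edge leads from $V_1$ to $V_2$. We locate an edge from $V_2$ to $V_1$ by a binary search of the kind used in interactive graph search [16].

**Lemma 12.** *Given a positive pair $(u,v)\in V_2\times V_1$, a procedure $\textsf{find-edge}(u,v)$ uses $O(\log n)$ queries to find an edge $(u',v')\in V_2\times V_1$ of $G$ with $u\succeq u'$ and $v'\succeq v$.*

*Proof.* Maintain a vertex $y\in V_2$ that reaches $v$, and a set $W\subseteq D(y)\cap V_2$ that includes every vertex of $D(y)\cap V_2$ reaching $v$. Start with $y=u$ and $W=D(u)\cap V_2$.

While $|W|\ge2$, take a separator $x\preceq y$ for $W$ from Lemma 5, applied to $G[V_2]$, and query $\mathsf{path}(x,v)$. If the answer is positive, replace $(y,W)$ by $(x,W\cap D(x))$. Otherwise replace $W$ by $W\setminus D(x)$. After $O(\log n)$ queries, $W=\{y\}$. Put $u'=y$. Then no proper descendant of $u'$ in $V_2$ reaches $v$.

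The same search in $G[V_1]$, with the edges reversed, finds a maximal $v'\in A(v)\cap V_1$ that $u'$ reaches. A vertex strictly between $u'$ and $v'$ could lie in neither $V_2$ nor $V_1$, so $(u',v')$ is an edge. ∎

**Learning the Whole DAG.** We divide the graph at a separator, learn the two sides, and then find the edges between them. The subgraph $H$ found so far may contain $X_k$ even though $G$ does not. Such a copy is useful, because one of its negative pairs must be positive in $G$. When there is no copy, Lemma 11 applies to $H$.

We test a small sample of the certificate before paying for all of it. The strategy of repeatedly inferring half of the unknown answers is also used in active learning [11].

**Algorithm 1: $\textsf{learn-DAG}(V)$, where $n=|V|$.**

1. If $n=1$, return the graph with no edges.
2. Find $z$ with $n/(6d)\le|D(z)|\le3n/4$. Let $V_1=D(z)$ and $V_2=V\setminus V_1$.
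3. Learn $G[V_1]$ and $G[V_2]$ recursively. Let $r$ be the root of $G[V_2]$.
4. Let $H$ consist of these two graphs and the edge $\textsf{find-edge}(r,z)$. Let $F=V_2\times V_1$.
5. Repeat the following.
   - (a) Remove from $F$ all positive pairs of $H$. If $F=\emptyset$, return $H$.
   - (b) If $H$ contains $X_k$, query the pairs of one copy that are negative in $H$. Apply $\textsf{find-edge}$ to a pair with a positive answer, add the edge to $H$, and go to (a).
   - (c) Compute $\Gamma$ and the sets $\Gamma_f$ for $H$. Sample $\lceil\log(2dn)\rceil$ pairs $f\in F$ independently and uniformly, and query their sets $\Gamma_f$. If some answer is positive, apply $\textsf{find-edge}$ to that pair, add the edge to $H$, and go to (a).
   - (d) Query all of $\Gamma$. Remove from $F$ every $f$ for which all answers in $\Gamma_f$ are negative.

**Theorem 2.** *For fixed $k$ and $d$, every rooted, degree-$d$, $X_k$-free DAG can be learned without error, in expected polynomial time, using*
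$$n\cdot2^{O(\log^{2/3}n\,\log\log n)}$$
*expected path queries. If the DAG has $a$ roots, then $a$ times as many queries suffice.*

*Proof.* Both $G[V_1]$ and $G[V_2]$ are rooted and have degree $d$. A path between two vertices on the same side stays on that side. Hence both graphs are $X_k$-free, and their path queries are answered by the oracle for $G$.

*Correctness.* From step 4 on, $H$ is a rooted spanning subgraph of $G$, and its reachability relation agrees with that of $G$ outside $V_2\times V_1$. A pair that is negative in $H$ and positive in $G$ therefore lies in $V_2\times V_1$. The edge that Lemma 12 finds for such a pair is new, since otherwise the pair would be positive in $H$. Step 5(b) always finds such a pair, because $G$ is $X_k$-free.

By Lemma 11, step 5(d) removes only pairs that are negative in $G$. Thus, when $F$ is empty, $H$ and $G$ have the same reachability relation. Since $G$ has no transitive edges, $H=G$.

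*Cost of step 2.* Query every vertex against a random sample of $O(\log n)$ vertices, to estimate the fraction of $V$ that it reaches. Choose a vertex whose estimate lies in $[1/(4d),2/3]$, and check it with $n$ queries. By Lemma 5 and a Chernoff bound, this succeeds with probability at least $1/2$. Repeating until success costs $O(n\log n)$ expected queries.

*Cost of step 5.* At most $dn$ iterations add an edge, and each costs $O(\log n)$ queries. Every other iteration, except the last, executes step 5(d).

Call an iteration that reaches step 5(c) *good* if, for at least half of the pairs $f\in F$, all of $\Gamma_f$ is negative in $G$. Call it *bad* otherwise. A good iteration that executes step 5(d) at least halves $|F|$, which can happen only $O(\log n)$ times.

A bad iteration reaches step 5(d) with probability at most $1/(2dn)$, and otherwise adds an edge. The expected number of bad iterations is therefore at most $2dn$, and in expectation at most one of them executes step 5(d).

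So step 5(d) is executed $O(\log n)$ times in expectation. By Lemma 11, the whole call, excluding its recursive calls, costs $n$ times a small factor. The recursion has depth $O(\log n)$, and the calls on each level have disjoint vertex sets. This gives the query bound. Each iteration takes polynomial time.

*Several roots.* Take a vertex that no known root reaches. Scan $V$ once, replacing the current vertex whenever the scanned vertex reaches it. This finds a new root $r$ with $n$ queries. Find $D(r)$ with another $n$ queries, and learn $G[D(r)]$ by Algorithm 1. After $a$ repetitions all vertices are covered, and every edge lies in one of the learned graphs. ∎

**Lower Bounds.** Both of our lower bounds hide one edge among many possible positions.

**Lemma 13.** *Let $G_0$ be a DAG with $T$ distinct negative pairs $f$, for each of which there is an allowed input $G_f$ whose answers differ from those of $G_0$ only at $f$. Then an algorithm with success probability at least $2/3$ makes at least $(T-2)/12$ expected queries on some input.*

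*Proof.* Let $q$ bound the expected number of queries, and stop the algorithm if it tries to make more than $6q$. By Markov's inequality, it still succeeds with probability at least $1/2$ on every $G_f$. Fix its random choices so that it succeeds on at least $T/2$ of them.

Given the answers of $G_0$, it queries at most $6q$ pairs. It behaves identically on all $G_f$ for which $f$ is not among these pairs, so it is correct on at most one of them. Hence $T/2\le6q+1$. ∎

**Theorem 3 (dichotomy).** *Let $\mathcal C$ be a hereditary class and let $d\ge3$ be fixed. The query complexity of learning the rooted degree-$d$ DAGs in $\mathcal C$ satisfies the following.*

1. *If $\mathcal C$ contains every crossed caterpillar, then $Q(n)\in\Theta(n^2)$.*
2. *Otherwise, $Q(n)\le n\cdot2^{O(\log^{2/3}n\,\log\log n)}$.*

*Proof.* The first case is the argument of Janardhanan and Reyzin [10]. Let $G_0$ be the caterpillar with $t=\lfloor n/2\rfloor$ and no cross edge. The answers of $C(t;p,q)$ differ from those of $G_0$ only at $(\ell_p,\ell_q)$. Lemma 13 applies with $T=\binom t2$, and querying all pairs gives the matching upper bound.

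In the second case, there is a $k$ such that every member of $\mathcal C$ is $X_k$-free, and Theorem 2 applies. ∎

**Corollary 1.** *Let $\mathcal F$ be any set of finite partial orders and let $d\ge3$. The rooted degree-$d$ DAGs that contain no member of $\mathcal F$ can be learned with $n^{1+o(1)}$ expected queries if some member of $\mathcal F$ is contained in a crossed caterpillar. Otherwise they need $\Theta(n^2)$ queries.*

An order with $p$ elements is contained in a crossed caterpillar exactly when it is contained in $X_{p+2}$, so the criterion is decidable for finite $\mathcal F$. Here are some classes on the easy side. We write $i+j$ for two mutually incomparable chains with $i$ and $j$ elements.

| Class | Forbidden order | A copy in $C(t;p,q)$, for large $t$ |
|---|---|---|
| Multitrees | diamond | $s_p,\ \ell_p,\ s_q,\ \ell_q$ |
| Series-parallel orders | the order N | $\ell_p,\ \ell_q,\ s_q,\ s_{q+1}$ |
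| Interval orders | $2+2$ | $\ell_p,\ \ell_q,\ s_{q+1},\ s_{q+2}$ |
| $(2+j)$-free orders, $j$ fixed | $2+j$ | $\ell_p,\ \ell_q,\ s_{q+1},\dots,s_{q+j}$ |

By contrast, $(3+3)$-free orders need $\Theta(n^2)$ queries. Every three-element chain in a crossed caterpillar includes some $s_i$, and any two of the $s_i$ are comparable.

Finally, the easy side is not confined to the $O(n\log n)$ bound that holds for trees. We use a construction of Chazelle [7], in the form given by Chan and Har-Peled [6, Appendix B]. For every fixed $\delta\ge2$, there are $M$ points and $M$ closed axis-parallel boxes in $\mathbb R^\delta$, with $\Omega(M(\log M/\log\log M)^{\delta-1})$ incidences, such that no two boxes contain the same two points.

**Theorem 4.** *For every integer $c\ge1$, there are $k$ and $d$ such that learning rooted, degree-$d$, $X_k$-free DAGs requires $\Omega(n(\log n/\log\log n)^c)$ expected queries.*

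*Proof.* Put $\delta=c+1$, $d=2\delta+2$ and $k=2\delta+4$. Take the points and boxes above. We build a DAG $G_0$ with $\Theta(M)$ vertices, including one for each point and one for each box.

For each of the $2\delta$ coordinate functions $\varphi(x)=\pm x_j$, create a directed path, called a *rail*. It has one vertex for each point $p$, with key $\varphi(p)$, and one for each box $b$, with key $\max_{x\in b}\varphi(x)$. The rail runs in increasing order of key, with points before boxes in a tie.

Add an edge from each rail vertex of a point to that point, and from each box to each of its rail vertices. A box then reaches exactly the points outside it.

Finally, add a *top path* $t_1\to\dots\to t_{M+1}$. For $i\le M$, add an edge from $t_i$ to the $i$-th box, and add an edge from $t_{M+1}$ to the first vertex of every rail. Every top vertex reaches all rails and all points.

For an incidence $f=(b,p)$, let $G_f$ be $G_0$ with the edge $b\to p$ added. This changes only the answer at $f$, because $p$ has no children and all proper ancestors of $b$ already reach $p$. The graph $G_f$ is rooted and has degree $d$. The children of each vertex are pairwise incomparable, so it has no transitive edges.

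It remains to show that $G_f$ is $X_k$-free. In a copy of $X_k$, the plain vertices $\ell_i$ form an antichain, so at most $2\delta+1$ of them lie on the rails or the top path. Any box and any point among them are incomparable, and hence incident. They therefore include at most one box or at most one point.

*Suppose they include at most one box.* Then one of $\ell_1,\dots,\ell_{k-1}$ is a point. The vertex $s_k$ does not reach it, so $s_k$ is not a top vertex. Its proper descendant $s_{k+1}$ is then a rail vertex or a point, and so $D(s_{k+1})$ induces a rooted tree. But $\ell_{2k+2}$ has the two incomparable ancestors $\ell_{k+1}$ and $s_{2k+2}$ in that tree, a contradiction.

*Suppose they include at most one point.* Then one of the $k-1$ vertices $\ell_{2k+3},\dots,\ell_{3k+1}$ is a box, so $s_{2k+3}$ is a top vertex. Only boxes can be incomparable with a top vertex. Hence $\ell_{k+1}$ and $\ell_{2k+2}$ are both boxes, which contradicts $\ell_{k+1}\succ\ell_{2k+2}$.

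Lemma 13, with $T$ equal to the number of incidences, completes the proof. ∎

## References

1. Afshar, R., Goodrich, M.T.: Exact learning of multitrees and almost-trees using path queries. arXiv:2208.04216 (2022)
2. Afshar, R., Goodrich, M.T., Matias, P., Osegueda, M.C.: Reconstructing biological and digital phylogenetic trees in parallel. In: ESA 2020, LIPIcs 173, 3:1–3:24 (2020)
3. Balogh, J., Bollobás, B., Morris, R.: Hereditary properties of combinatorial structures: posets and oriented graphs. arXiv:math/0702350 (2007)
4. Bello, K., Honorio, J.: Computationally and statistically efficient learning of causal Bayes nets using path queries. In: NeurIPS 2018 (2018)
5. Braunfeld, S., Laskowski, M.C.: Characterizations of monadic NIP. Trans. Amer. Math. Soc. Ser. B **8**, 948–970 (2021)
6. Chan, T.M., Har-Peled, S.: On the number of incidences when avoiding an induced biclique in geometric settings. In: SODA 2023 (2023). Full version: arXiv:2112.14829
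7. Chazelle, B.: Lower bounds for orthogonal range searching: I. The reporting case. J. ACM **37**(2), 200–212 (1990)
8. Daskalakis, C., Karp, R.M., Mossel, E., Riesenfeld, S.J., Verbin, E.: Sorting and selection in posets. SIAM J. Comput. **40**(3), 597–622 (2011)
9. Faigle, U., Turán, Gy.: Sorting and recognition problems for ordered sets. SIAM J. Comput. **17**(1), 100–113 (1988)
10. Janardhanan, M.V., Reyzin, L.: On learning a hidden directed graph with path queries. arXiv:2002.11541 (2020)
11. Kane, D.M., Lovett, S., Moran, S., Zhang, J.: Active classification with comparison queries. In: FOCS 2017 (2017)
12. Roychoudhury, J., Yadav, J.: Efficient algorithms for sorting in trees. arXiv:2205.15912 (2022)
13. Sauer, N.: On the density of families of sets. J. Combin. Theory Ser. A **13**, 145–147 (1972)
14. Shelah, S.: A combinatorial problem; stability and order for models and theories in infinitary languages. Pacific J. Math. **41**, 247–261 (1972)
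15. Sylvester, J., Zamaraev, V., Zhukovskii, M.: Small classes have linear neighbourhood complexity. arXiv:2611.15299 (2026)
16. Tao, Y., Li, Y., Li, G.: Interactive graph search. In: SIGMOD 2019 (2019)
17. Wang, Z., Honorio, J.: Reconstructing a bounded-degree directed tree using path queries. In: Allerton 2019, 506–513 (2019)
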